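# A short proof of a uniqueness condition for multi-set low-rank factorizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen and Sidiropoulos showed that the shared factor of a multi-set low-rank factorization under monomial equality constraints is unique if the factor matrices have full column rank and a certain kernel has minimal dimension. We give a short, self-contained proof. It takes one linear dependence and multiplies it by one matrix, and it uses no result on tensor decompositions or on the rank of Khatri–Rao products. The constraints must have degree at least two, which is implicit in the original theorem and cannot be omitted. The same argument proves their companion theorem on partially shared Khatri–Rao factors, under its rank, kernel and covering hypotheses but without its graph connectivity hypothesis.**

***Index Terms*—coupled decomposition, shared components, monomial constraint, identifiability, Kronecker power.**

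## I. Introduction

Factorizations of the form

$$\mathbf X^{(n)}=[\mathbf M,\mathbf C^{(n)}]\mathbf S^{(n)T}\in\mathbb C^{I\times K_n},\qquad n\in\{1,\dots,N\},\tag{1}$$

describe $N$ data sets that contain a common signal $\mathbf M\in\mathbb C^{I\times R}$, $R\ge1$, and individual interference $\mathbf C^{(n)}\in\mathbb C^{I\times Q_n}$, mixed by $\mathbf S^{(n)}\in\mathbb C^{K_n\times(R+Q_n)}$. The columns of $\mathbf M$ can be told apart only if they carry some structure. In [1] they belong to the set $\mathcal M$ of vectors $\mathbf m\in\mathbb C^I$ that obey a finite list of monomial equality constraints of degree $L$, indexed by $k$:

$$m_{\alpha_{1,k}}\cdots m_{\alpha_{L,k}}-m_{\beta_{1,k}}\cdots m_{\beta_{L,k}}=0.\tag{2}$$

The main result of Sørensen and Sidiropoulos [1, Theorem 2.1] is a checkable condition under which the data determine $\mathbf M$ up to the order and scaling of its columns. This paper gives a simpler proof of it.

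### A. Overview of existing uniqueness arguments

Write the columns of $\mathbf M$ in a basis of the common range of the data, with coordinate vectors $\mathbf W=[\mathbf w_1,\dots,\mathbf w_R]$. The constraints (2) are linear in the $L$-th Kronecker power of a coordinate vector, so they define a subspace $Z$ of symmetric tensors. This linearization is familiar from the analytical constant modulus algorithm [2] and from De Lathauwer's work on the canonical polyadic decomposition (CPD) [3]. It was developed for monomial constraints in [4]. The task is to pass from $\dim Z=R$ to uniqueness, and we know of two routes.

*1) Reduction to a CPD:* In [1], a basis of $Z$ is written as $(\mathbf W\odot\cdots\odot\mathbf W)\mathbf F^T$ and read as a tensor of order $L+1$. Uniqueness of its CPD is then imported from a theorem on compound matrices [3], [5], [6]. The older theorem of Jennrich and Harshman [7] could also be used at this step.

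*2) Reduction to a span of Kronecker powers:* The closest work is that of Johnston, Lovitz and Vijayaraghavan [8, Section 1.4.1 and Observation 13]. For homogeneous polynomial constraints, they observe that if $Z$ has a basis of powers of linearly independent vectors, then these vectors are the only solutions up to scale. A self-contained proof along this route has two parts:

- (i) The powers of $\mathbf w_1,\dots,\mathbf w_R$ are linearly independent, and therefore span $Z$.
- (ii) Their span contains no other power, up to scale. The usual argument reshapes a linear combination into $(\mathbf W\odot\cdots\odot\mathbf W)\operatorname{diag}(\mathbf c)\mathbf W^T$ and shows that its rank is the number of nonzero entries of $\mathbf c$.

When the dimension condition holds generically is a separate question, studied in [8], [9] and not considered here.

### B. Organization and contributions

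Section II proves [1, Theorem 2.1]. We do not determine a basis of $Z$, and we use only that any $R+1$ of its elements are linearly dependent. One identity, Eq. (7) below, then replaces the CPD theorem in the first route, and both (i) and (ii) in the second. The second route is already short, so the saving over it is modest: two arguments become one, and the reshaping and rank computation disappear.

The ingredients are not new. Contraction with a dual vector is the standard way to prove (i). For $L=2$, the resulting property (8) is also an instance of a known full column rank criterion for Khatri–Rao products [10]. Our point is that this contraction, applied once with the competing solution included, proves the whole theorem.

Section III treats partially shared entities [1, Theorem B.1]. A second use of the same identity replaces the intersection graphs and linear systems of the original proof, and shows that its connectivity hypothesis is unnecessary. None of the cited results is used in our proofs.

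### C. Notation

We write $\mathbf a_r$ for column $r$ of $\mathbf A$, $\mathbf e_i$ for a standard unit vector and $\mathbf I$ for an identity matrix. Superscripts $T$, $*$ and $H$ mean transpose, conjugate and conjugate transpose. The Kronecker product is $\otimes$, its columnwise version is $\odot$, and $\mathbf w^{\otimes L}=\mathbf w\otimes\cdots\otimes\mathbf w$ has $L$ factors. As in [1], $\pi_S^{(L,D)}$ is the space of vectorized symmetric tensors of order $L$ on $\mathbb C^D$. It contains $\mathbf w^{\otimes L}$ for every $\mathbf w\in\mathbb C^D$. We use the mixed product rule $(\mathbf A\otimes\mathbf B)(\mathbf x\otimes\mathbf y)=\mathbf A\mathbf x\otimes\mathbf B\mathbf y$.

## II. Multi-set factorizations with a fully shared factor

We first recall the objects that appear in the theorem. Let the columns of $\mathbf Y\in\mathbb C^{I\times(R+Q)}$ be any basis of $\bigcap_{n=1}^N\operatorname{range}(\mathbf X^{(n)})$. Let $\mathbf P$, called $\mathbf P^{(M,L)}$ in [1], be the matrix whose $k$-th row is

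$$\bigotimes_{l=1}^L(\mathbf e_{\alpha_{l,k}}^T\mathbf Y)-\bigotimes_{l=1}^L(\mathbf e_{\beta_{l,k}}^T\mathbf Y).$$

By the mixed product rule, entry $k$ of $\mathbf P\mathbf w^{\otimes L}$ is the left side of (2) at $\mathbf m=\mathbf Y\mathbf w$. Thus

$$\mathbf Y\mathbf w\in\mathcal M\iff\mathbf w^{\otimes L}\in Z:=\ker(\mathbf P)\cap\pi_S^{(L,R+Q)}.\tag{3}$$

We call $\mathbf M$ *unique* if the following holds. In every factorization

$$\mathbf X^{(n)}=[\widetilde{\mathbf M},\widetilde{\mathbf C}^{(n)}]\widetilde{\mathbf S}^{(n)T},\qquad n\in\{1,\dots,N\},\tag{4}$$

with the same matrix sizes as (1) and with the columns of $\widetilde{\mathbf M}$ in $\mathcal M$, the matrix $\widetilde{\mathbf M}$ equals $\mathbf M$ up to permutation and nonzero scaling of columns. No rank assumption is placed on (4).

### A. A linear dependence approach

Assume that $L\ge2$, that all $[\mathbf M,\mathbf C^{(n)}]$ and $\mathbf S^{(n)}$ have full column rank, and that $\dim Z=R$. The next two steps are the complete proof.

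*1) Reduction to the common subspace by exploiting rank:* The matrix $\mathbf X^{(n)}$ has rank $R+Q_n$. In both (1) and (4), the $R+Q_n$ columns of the left factor span a space containing $\operatorname{range}(\mathbf X^{(n)})$, so they are a basis of that range. Hence

$$\mathbf M=\mathbf Y\mathbf W,\qquad\widetilde{\mathbf M}=\mathbf Y\widetilde{\mathbf W},\tag{5}$$

where $\mathbf W$ and $\widetilde{\mathbf W}$ each have $R$ linearly independent columns.

*2) Reduction to one column by exploiting linear dependence:* Let $\mathbf w\ne\mathbf 0$ satisfy $\mathbf Y\mathbf w\in\mathcal M$. By (3), the $R+1$ vectors $\mathbf w^{\otimes L},\mathbf w_1^{\otimes L},\dots,\mathbf w_R^{\otimes L}$ lie in the $R$-dimensional space $Z$. So there are scalars $c_0,\dots,c_R$, not all zero, with

$$c_0\,\mathbf w^{\otimes L}=\sum_{r=1}^Rc_r\,\mathbf w_r^{\otimes L}.\tag{6}$$

Since $\mathbf w^{\otimes L}\ne\mathbf 0$, we have $c_s\ne0$ for some $s\ge1$. Let $\mathbf f^T$ be row $s$ of a left inverse of $\mathbf W$, so that $\mathbf f^T\mathbf w_s=1$ and $\mathbf f^T\mathbf w_r=0$ for $r\ne s$. Multiply (6) by $(\mathbf f^T)^{\otimes(L-1)}\otimes\mathbf I$. Because $L\ge2$, only term $s$ survives on the right:

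$$c_0(\mathbf f^T\mathbf w)^{L-1}\,\mathbf w=c_s\mathbf w_s\ne\mathbf 0.\tag{7}$$

Therefore $\mathbf w$ is a multiple of $\mathbf w_s$.

This applies to each column of $\widetilde{\mathbf W}$. These $R$ columns are independent, so they are nonzero multiples of distinct columns of $\mathbf W$. By (5), $\mathbf M$ is unique. ∎

We have obtained the following statement, which is [1, Theorem 2.1].

**Theorem 2.1:** *Let the columns of $\mathbf M$ in (1) satisfy the constraints (2), of degree $L\ge2$. If*

$$\begin{cases}\text{every }\mathbf S^{(n)}\text{ has full column rank},\\ \text{every }[\mathbf M,\mathbf C^{(n)}]\text{ has full column rank},\\ \dim\bigcap_{n=1}^N\operatorname{range}(\mathbf X^{(n)})=R+Q,\\ \dim\big(\ker(\mathbf P)\cap\pi_S^{(L,R+Q)}\big)=R,\end{cases}$$

*then every vector of $\mathcal M$ in $\bigcap_{n=1}^N\operatorname{range}(\mathbf X^{(n)})$ is a multiple of a column of $\mathbf M$, and $\mathbf M$ is unique.*

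The third condition only defines $Q$, and every $Q\ge0$ is allowed. For later use we record what (6)–(7) show. For $L\ge2$, any linearly independent $\mathbf w_1,\dots,\mathbf w_R$, any $\mathbf w\neq\mathbf 0$ and any $R$-dimensional subspace $Z$,

$$\mathbf w^{\otimes L},\mathbf w_1^{\otimes L},\dots,\mathbf w_R^{\otimes L}\in Z\ \Longrightarrow\ \mathbf w\text{ is a multiple of some }\mathbf w_s.\tag{8}$$

### B. Illustrative examples

*1) Linear constraints must be excluded:* The requirement $L\ge2$ is not printed in [1, Theorem 2.1], but its proof needs the tensor of order $L+1$ to have at least three modes. The statement is false without it. Take the single constraint $m_1-m_2=0$ on $\mathbb C^3$, with $Q_n=0$ and

$$\mathbf X^{(n)}=\mathbf M=\mathbf Y=[\mathbf e_1+\mathbf e_2,\ \mathbf e_3].$$

Then $\mathbf P=\mathbf 0$ and all four conditions hold with $R=2$. Yet $\mathbf M\mathbf T$ is a valid shared factor for every nonsingular $\mathbf T$.

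The same substitution destroys uniqueness whenever $L=1$ and $R\ge2$, since $\mathcal M$ is then a subspace. If $L=R=1$, the proof above still applies, because (6) is already (7). So the proof covers every case in which the printed statement is true.

*2) Low-rank constraints:* The monomial form of (2) entered only through (3). Every homogeneous polynomial of degree $L$ in $\mathbf Y\mathbf w$ is a linear function of $\mathbf w^{\otimes L}$, and so supplies a row of a matrix $\mathbf P$ satisfying (3). Theorem 2.1 therefore holds for any homogeneous constraints of a common degree $L\ge2$. Vanishing $L\times L$ minors give the block term variant in [1, Appendix A].

*3) Constant modulus constraints:* In the other variant in [1, Appendix A], $\mathcal M$ consists of the vectors with $|m_1|=\cdots=|m_I|$, and $\mathbf P$ has the rows

$$\mathbf e_i^T\mathbf Y\otimes\mathbf e_i^T\mathbf Y^*-\mathbf e_j^T\mathbf Y\otimes\mathbf e_j^T\mathbf Y^*,\qquad i<j.$$

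Now $\mathbf Y\mathbf w\in\mathcal M$ means $\mathbf w\otimes\mathbf w^*\in\ker(\mathbf P)$, and the fourth condition is replaced by $\dim\ker(\mathbf P)=R$. The dependence (6) becomes $c_0\,\mathbf w\otimes\mathbf w^*=\sum_rc_r\,\mathbf w_r\otimes\mathbf w_r^*$. Multiplying by $\mathbf I\otimes\mathbf f^H$ gives $c_0(\mathbf f^T\mathbf w)^*\mathbf w=c_s\mathbf w_s\ne\mathbf 0$, and the proof ends as before.

## III. Extension to a partially shared factor

Let $\mathcal I_n\subseteq\{1,\dots,I\}$ and $\mathcal J_n\subseteq\{1,\dots,J\}$ be known index sets. For $\mathbf A\in\mathbb C^{I\times R}$ and $\mathbf B\in\mathbb C^{J\times R}$, let $\mathbf A^{(n)}$ and $\mathbf B^{(n)}$ consist of the rows in $\mathcal I_n$ and $\mathcal J_n$, respectively. Define $\mathbf a^{(n)}$ and $\mathbf b^{(n)}$ likewise for vectors. The model is

$$\mathbf X^{(n)}=[\mathbf A^{(n)}\odot\mathbf B^{(n)},\mathbf C^{(n)}]\mathbf S^{(n)T},\qquad n\in\{1,\dots,N\},\tag{9}$$

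where, as in [1, Section III-A], both $[\mathbf A^{(n)}\odot\mathbf B^{(n)},\mathbf C^{(n)}]$ and $\mathbf S^{(n)}$ have full column rank $R+Q_n$.

Let the columns of $\mathbf U^{(n)}$ be a basis of $\operatorname{range}(\mathbf X^{(n)})$, and put $R_{\rm tot}=\sum_n(R+Q_n)$. We say that $\mathbf w=[\mathbf w^{(1)T},\dots,\mathbf w^{(N)T}]^T\in\mathbb C^{R_{\rm tot}}$ *represents* a pair $(\mathbf a,\mathbf b)\in\mathbb C^I\times\mathbb C^J$ if

$$\mathbf U^{(n)}\mathbf w^{(n)}=\mathbf a^{(n)}\otimes\mathbf b^{(n)}\quad\text{for all }n.\tag{10}$$

Let $\mathbf G$ be any matrix such that

$$\mathbf G(\mathbf w\otimes\mathbf w)=\mathbf 0\quad\text{whenever }\mathbf w\text{ represents a pair}.\tag{11}$$

The matrix $\mathbf G^{(\rm tot)}$ of [1, Appendix B] is of this kind. Each of its rows expresses either that a $2\times2$ minor of $\mathbf a\mathbf b^T$ vanishes, with the entries read from the vectors $\mathbf U^{(n)}\mathbf w^{(n)}$, or a quadratic consequence of two such vectors agreeing on shared entries. Both follow from (10). (Where a printed formula has an index misprint, as in [1, Eq. (79)], we take the identity that it is meant to express.)

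### A. Two applications of the linear dependence approach

Assume that $Z:=\ker(\mathbf G)\cap\pi_S^{(2,R_{\rm tot})}$ has dimension $R$. Assume also that the sets $\mathcal I_n$ cover $\{1,\dots,I\}$ and the sets $\mathcal J_n$ cover $\{1,\dots,J\}$. Let $\widetilde{\mathbf A}$ and $\widetilde{\mathbf B}$ come from a second factorization (9) with the same sizes and index sets.

*1) Matching the columns:* By the rank argument of Section II-A1, the pairs $(\mathbf a_r,\mathbf b_r)$ and $(\widetilde{\mathbf a}_r,\widetilde{\mathbf b}_r)$ are represented by vectors $\mathbf w_r$ and $\widetilde{\mathbf w}_r$. For each $n$, the blocks $\mathbf w_1^{(n)},\dots,\mathbf w_R^{(n)}$ are linearly independent, as are $\widetilde{\mathbf w}_1^{(n)},\dots,\widetilde{\mathbf w}_R^{(n)}$. Hence both families of stacked vectors are independent.

By (11) and (8), every nonzero vector that represents a pair is a multiple of some $\mathbf w_s$. After jointly permuting the columns of $\widetilde{\mathbf A}$ and $\widetilde{\mathbf B}$ and rescaling those of $\widetilde{\mathbf B}$, we may therefore assume $\widetilde{\mathbf w}_r=\mathbf w_r$ for all $r$.

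Fix $r$. Then $\widetilde{\mathbf a}_r^{(n)}\otimes\widetilde{\mathbf b}_r^{(n)}=\mathbf a_r^{(n)}\otimes\mathbf b_r^{(n)}\ne\mathbf 0$ for all $n$, so there are scalars $t_n\ne0$ with

$$\widetilde{\mathbf a}_r^{(n)}=t_n\mathbf a_r^{(n)},\qquad\widetilde{\mathbf b}_r^{(n)}=t_n^{-1}\mathbf b_r^{(n)}.\tag{12}$$

*2) Matching the scalings:* Consider the mixed pair $(\widetilde{\mathbf a}_r,\mathbf b_r)$, which takes one vector from each factorization. By (12), it is represented by

$$\mathbf v=[t_1\mathbf w_r^{(1)T},\dots,t_N\mathbf w_r^{(N)T}]^T\ne\mathbf 0.$$

Hence $\mathbf v=t\,\mathbf w_s$ for some $t$ and $s$. Independence of the first blocks forces $s=r$. Every block of $\mathbf w_r$ is nonzero, so $t_1=\cdots=t_N=t$. Since the index sets cover all rows, (12) gives $\widetilde{\mathbf a}_r=t\,\mathbf a_r$ and $\widetilde{\mathbf b}_r=t^{-1}\mathbf b_r$. ∎

### B. Summary

**Theorem 3.1:** *Let the data be given by (9), and let $\mathbf G$ satisfy (11). If*

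$$\begin{cases}\text{every }\mathbf S^{(n)}\text{ and every }[\mathbf A^{(n)}\odot\mathbf B^{(n)},\mathbf C^{(n)}]\text{ has full column rank},\\ \dim\big(\ker(\mathbf G)\cap\pi_S^{(2,R_{\rm tot})}\big)=R,\\ \bigcup_n\mathcal I_n=\{1,\dots,I\}\ \text{ and }\ \bigcup_n\mathcal J_n=\{1,\dots,J\},\end{cases}$$

*then $\mathbf A\odot\mathbf B$ is unique, up to permutation and nonzero scaling of columns, among factorizations (9) with the same sizes and index sets.*

Taking $\mathbf G=\mathbf G^{(\rm tot)}$ yields [1, Theorem B.1]. The rank and kernel assumptions are the same. Property (87) of [1] says that the sets $\mathcal I_n$ cover $\{1,\dots,I\}$. Full column rank of the matrix $\mathbf G^{(\mathbf b_r)}$ in [1, Eq. (90)] implies that the sets $\mathcal J_n$ cover $\{1,\dots,J\}$, since an uncovered index gives a zero column. The remaining hypothesis there, connectivity of an intersection graph, was not needed.

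## IV. Conclusion

Under the rank and kernel conditions of [1], and for constraints of degree at least two, any admissible vector in the common subspace yields a linear dependence among $R+1$ Kronecker powers. One contraction of that dependence shows that the vector is a multiple of a column of the shared factor. For partially shared Khatri–Rao factors in which every row of $\mathbf A$ and $\mathbf B$ occurs in some data set, the same step applied to a mixed pair also aligns the scalings between the data sets.
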